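# Optimal Proximity Measures for Termination in Analytic Nonlinear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

A termination measure should reveal the optimality gap Δ of an iterate. We determine how well this can be done for problems with real-analytic data, at feasible points near a local minimizer, without convexity or second-order conditions. A measure μ has *exponent* α on a class of problems if $c\Delta\le\mu\le C\Delta^\alpha$, where the constants and the neighborhood may depend on the problem but α may not.

Consider the class in which the $q$-th root of the constraint violation is an exact local penalty. Every analytic problem belongs to it for some $q$. For $k\ge q$, the best exponent of a Borel measure using $k$ derivatives at the iterate is exactly $1-q/(k+1)$. For $k<q$, no such measure both bounds the gap and tends to zero throughout the class. Under linear independence of the active gradients, the best exponents are $1/2,\,3/4,\,3/4,\,5/6,\,5/6,\dots$. The KKT-proximity measure of Dutta, Deb, Tulshyan and Arora is optimal among first-order measures when $q=1$, and an easily computed correction attains $3/4$ under linear independence.

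A bounded number of adaptive evaluations within unit distance of the iterate can neither give exponent one for $q=1$ nor handle all $q$ at once. In contrast, at strict minimizers satisfying the Mangasarian-Fromovitz condition, two derivatives give the gap within a constant factor at most near-optimal points.

## 1 Introduction

Constrained optimization algorithms are usually stopped when some violation of the Karush-Kuhn-Tucker (KKT) conditions becomes small. Dutta, Deb, Tulshyan and Arora [8] asked whether such a violation, computed at a given point, can indicate how near that point is to the optimum. They proposed a KKT-proximity measure and proved, under a constraint qualification, that it can tend to zero only at KKT points. Their experiments showed it decreasing along the iterates of an evolutionary algorithm. This leaves open how much the value of the measure reveals, and whether another measure could reveal more.

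At a nondegenerate minimizer these questions are answered by classical error bounds. A stopping rule, however, is fixed before the problem is seen, so it cannot be tuned to the degeneracy of the minimizer. We therefore look for estimates of the gap whose exponent is the same for every problem in a class. An exponent α means, asymptotically, that the measure never claims more correct digits of the objective value than the iterate has, and recognizes at least the fraction α of them.

In this paper we find the best exponent for analytic problems and for every number $k$ of derivatives. The first values are shown below. The classes are defined in Section 2.

| Class of minimizers | $k=1$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|---|
| Linear independence (LICQ) | 1/2 | 3/4 | 3/4 | 5/6 |
| Mangasarian-Fromovitz (MFCQ), or 1-calm | 1/2 | 2/3 | 3/4 | 4/5 |
| 2-calm | none | 1/3 | 1/2 | 3/5 |
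| 3-calm | none | none | 1/4 | 2/5 |
| All | none | none | none | none |

For each $k$, a single parameter-free measure attains all the entries in its column. No Borel function of the same data does better, even on polynomial problems in at most three variables.

Section 2 states the main theorem. Section 3 constructs the optimal measures, including a second-order version of the measure of [8]. Section 4 proves the matching limits and treats tests that evaluate the data at other points. Section 5 shows what is gained from the modified ϵ-KKT points of [8] and from random iterates. Section 6 discusses earlier work, and Section 7 concludes.

## 2 Proximity Measures and Their Exponents

### 2.1 Classes of Problems

We consider the problem (P):

$$\text{Minimize } f(x)\quad\text{subject to } g_i(x)\le 0,\quad i=1,\dots,m,$$

where $x\in\mathbb R^n$ and $m\ge0$. Throughout, $\bar x$ is a local minimizer and $A$ is its set of active indices. Unless stated otherwise, the data are real-analytic near $\bar x$. We write

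$$\Delta(x)=f(x)-f(\bar x),\qquad v(x)=\max\{0,g_1(x),\dots,g_m(x)\},\qquad L(x,u)=f(x)+\sum_i u_ig_i(x).$$

The notation $a\lesssim b$ means that $a\le Cb$ for all feasible $x$ near $\bar x$. The constant and the neighborhood may depend on the problem. We write $a\asymp b$ if also $b\lesssim a$.

LICQ means that the gradients $\nabla g_i(\bar x)$, $i\in A$, are linearly independent. MFCQ means that some direction $d$ satisfies $\nabla g_i(\bar x)^Td<0$ for all $i\in A$.

**Definition 2.1** *For an integer $q\ge1$, the minimizer $\bar x$ is $q$-calm if there is $\rho>0$ such that $\Delta(x)+\rho\,v(x)^{1/q}\ge0$ for all $x$ near $\bar x$, feasible or not.*

LICQ implies MFCQ. MFCQ implies 1-calmness, since a step of length $O(v(x))$ along $d$ restores feasibility. Every local minimizer of an analytic problem is $q$-calm for some $q$ (compare [18]). Indeed, $\max\{-\Delta,0\}$ vanishes wherever $v$ does near $\bar x$, so the Łojasiewicz inequality [6] bounds some power of it by a multiple of $v$.

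**Definition 2.2** *A measure of order $k$ is, for each $n$ and $m$, a non-negative Borel function μ of $x$ and of the derivatives of orders $0,\dots,k$ of $f,g_1,\dots,g_m$ at $x$. On a class of problems, it*

1. *is reliable if $\Delta\lesssim\mu$ for every member;*
2. *is vanishing if, for every member, $\mu(x)\to0$ as feasible $x\to\bar x$;*
3. *has exponent $\alpha>0$ if $\Delta\lesssim\mu\lesssim\Delta^\alpha$ for every member.*

The power one on the left is only a normalization. If $\Delta^a\lesssim\mu\lesssim\Delta^b$, then $\mu^{1/a}$ has exponent $b/a$.

### 2.2 A Demonstration Problem

For smooth problems, the KKT-proximity measure of [8] is

$$\epsilon_1(x)=\min_{u\ge0}\ \max\Big\{\|\nabla L(x,u)\|^2,\ \sum_iu_i|g_i(x)|\Big\}.\tag{1}$$

Consider $f(x)=x^p$ with $p$ even and no constraints. Then $\epsilon_1\asymp\Delta^{2-2/p}$. The same reading of $\epsilon_1$ thus corresponds to a gap of order $\epsilon_1$ when $p=2$, and to a gap of order almost $\sqrt{\epsilon_1}$ when $p$ is large. The second-order quantity $f'^2/f''$ removes this ambiguity in the example. Our main result shows that, from two variables on, further derivatives reduce the ambiguity but never remove it.

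**Theorem 2.3** *Let $k,q\ge1$.*

*(a) If $k\ge q$, the largest exponent of a measure of order $k$ on the $q$-calm class is $1-q/(k+1)$. The largest exponent on the MFCQ class is $1-1/(k+1)$.*

*(b) If $k<q$, no measure of order $k$ is both reliable and vanishing on the $q$-calm class.*

*(c) On the LICQ class the largest exponent is $1-1/(k+1)$ for odd $k$, and $1-1/(k+2)$ for even $k$.*

*The negative assertions hold already for polynomial problems with strict local minimizers, with $n=m=3$ in (a) and (b), and $n=2$, $m=0$ in (c).*

## 3 Measures with the Best Exponent

### 3.1 A Measure of Order k

The following measure is the fastest rate of descent along a curve that changes each constraint only in proportion to its present value.

**Definition 3.1** *Let $\sigma_k(x)$ be the largest $t\ge0$ for which there is a polynomial curve γ of degree at most $k$ with $\gamma(0)=x$, $(f\circ\gamma)'(0)=-t$ and*

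$$\|\gamma^{(j)}(0)\|\le1,\qquad |(f\circ\gamma)^{(j)}(0)|\le t,\qquad |(g_i\circ\gamma)^{(j)}(0)|\le|g_i(x)|\tag{2}$$

*for all $i$ and $j=1,\dots,k$.*

The admissible curves form a compact set containing the constant curve, so the maximum exists. It is a semialgebraic function of the derivatives of order at most $k$, and hence a measure of order $k$. Pairing $\nabla L$ with $\gamma'(0)$ gives

$$\sigma_k(x)\le\|\nabla L(x,u)\|+\sum_iu_i|g_i(x)|\qquad\text{for all }u\ge0.\tag{3}$$

The next result needs no constraint qualification.

**Theorem 3.2** *There is $C$ such that $|\Delta(x)|\le C\sigma_k(x)$ for all $x$ near $\bar x$, feasible or not.*

**Proof:** Suppose not, and let $B$ be a small closed ball around $\bar x$. The set

$$S=\{(x,r)\in B\times(0,1]:\ \sigma_k(x)<r|\Delta(x)|\}$$

is subanalytic, and $(\bar x,0)$ lies in its closure. The curve selection lemma [6] gives an analytic curve $(x(\tau),r(\tau))$ that starts at $(\bar x,0)$ and lies in $S$ for small $\tau>0$.

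Let $\mathcal D=\tau\,d/d\tau$. If an analytic function $h\not\equiv0$ vanishes to order $b\ge0$ at zero, then $\mathcal D^jh=(b^j+o(1))h$ as $\tau\downarrow0$, for each $j\ge1$. The function $\Delta(x(\tau))$ has a finite order $a\ge1$. Choose $c>0$ such that $ca\le1/2$, and such that $cb\le1/2$ for the order $b$ of each $g_i(x(\tau))$ that is not identically zero.

For fixed small τ put $\gamma(s)=x(\tau e^{-cs})$. Differentiating $j$ times at $s=0$ amounts to applying $(-c\mathcal D)^j$. Hence $\gamma^{(j)}(0)\to0$ as $\tau\downarrow0$, and the inequalities for $g_i$ in (2) hold for small τ. Moreover,

$$|(f\circ\gamma)^{(j)}(0)|=\big((ca)^j+o(1)\big)\,|\Delta(x(\tau))|,$$

which is largest for $j=1$. Reverse the direction of $s$ if necessary, and replace γ by its Taylor polynomial of degree $k$. The resulting curve is admissible, so $\sigma_k(x(\tau))\ge(ca/2)|\Delta(x(\tau))|$. This contradicts $r(\tau)\to0$. □

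**Theorem 3.3** *If $\bar x$ is $q$-calm and $k\ge q$, then $\sigma_k\lesssim\Delta^{1-q/(k+1)}$. If LICQ holds and $k$ is even, then $\sigma_k\lesssim\Delta^{1-1/(k+2)}$.*

**Proof:** Let $x$ be feasible and near $\bar x$, and let γ attain $t=\sigma_k(x)$. There is $s_0\in(0,1/2]$, independent of $x$, such that Taylor's theorem and (2) give, for $|s|\le s_0$,

$$\Delta(\gamma(s))\le\Delta(x)-ts+ts^2+C|s|^{k+1},$$

$$g_i(\gamma(s))\le g_i(x)+(e^{|s|}-1)|g_i(x)|+C|s|^{k+1}\le C|s|^{k+1}.$$

Put $P=(k+1)/q>1$. After decreasing $s_0$, calmness yields $ts/2\le\Delta(x)+C's^P$ for $0<s\le s_0$. Take $s=\Delta(x)^{1/P}$, or let $s\downarrow0$ if $\Delta(x)=0$. This proves the first claim.

Now assume LICQ and let $k$ be even. The gradients $\nabla g_i(x)$, $i\in A$, are uniformly independent near $\bar x$. We can therefore add to γ a term $s^{k+1}w$, with $w$ bounded, so that $(g_i\circ\gamma)^{(k+1)}(0)=0$ for all $i\in A$. The conditions (2) are unaffected, and now $v(\gamma(s))\le Cs^{k+2}$ for small $s$ of either sign. By 1-calmness,

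$$0\le\Delta(x)-ts+ts^2+bs^{k+1}+C's^{k+2},$$

where $b$ is the Taylor coefficient of order $k+1$ of $f\circ\gamma$. Multiply this inequality by $2^{k+1}$ and add the same inequality at $-2s$. Since $k+1$ is odd, $b$ cancels:

$$(2^{k+1}-2)\,ts\le(2^{k+1}+1)\Delta(x)+(2^{k+1}+4)\,ts^2+C''s^{k+2}.$$

For small $s>0$ the middle term on the right is absorbed on the left. We conclude as before, with $P=k+2$. □

Theorems 3.2 and 3.3 prove the positive assertions of Theorem 2.3.

### 3.2 The KKT-Proximity Measure

**Theorem 3.4** *We always have $\Delta\lesssim\sqrt{\epsilon_1}$. If $\bar x$ is 1-calm, then also $\epsilon_1\lesssim\Delta$. Thus $\sqrt{\epsilon_1}$ has exponent $1/2$ on the 1-calm class.*

**Proof:** By (3), $\sigma_1\le\sqrt{\epsilon_1}+\epsilon_1$. Since $\epsilon_1\le\|\nabla f\|^2$ is bounded, Theorem 3.2 gives the first claim.

Let $U=\{u\ge0:\sum_iu_i\le\rho\}$. Calmness at $x+d$ and Taylor's theorem give, for all $d$ in a fixed small ball,

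$$0\le\max_{u\in U}\Big[\Delta(x)+\sum_iu_ig_i(x)+\nabla L(x,u)^Td+C\|d\|^2\Big].$$

By the minimax theorem, one $u\in U$ works for all these $d$. If $C$ is taken large enough, the ball contains $d=-\nabla L(x,u)/(2C)$. This choice gives $\sum_iu_i|g_i(x)|+\|\nabla L(x,u)\|^2/(4C)\le\Delta(x)$. □

**Remark 1** The measure $\sigma_k$ ignores the signs of multipliers, so it can be zero at points that are not KKT points. Among feasible points, $\sigma_k+\epsilon_1$ is zero exactly at KKT points, by (3). By Theorem 3.4, this sum also attains the exponents of Theorem 2.3 on the 1-calm, MFCQ and LICQ classes.

### 3.3 A Second-Order KKT-Proximity Measure

For $k\ge2$, Definition 3.1 involves a nonconvex problem. Under LICQ the exponent $3/4$ can be reached more cheaply. Let $u$ be the minimizer of least norm in (1), and evaluate all derivatives at $(x,u)$.

**Definition 3.5** *For feasible $x$, let $\epsilon_2(x)$ be the infimum of all $\epsilon>\epsilon_1(x)$ such that*

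$$\frac{(\nabla L^Td)^2}{\epsilon}\le d^T\nabla^2L\,d+\sqrt\epsilon\,\|d\|^2+\epsilon\sum_{i:\,g_i(x)<0}\frac{(\nabla g_i^Td)^2}{g_i(x)^2}\tag{4}$$

*for all $d$ in the subspace $T=\{d:\nabla g_i^Td=0\text{ whenever }g_i(x)=0\}$.*

Condition (4) says that one matrix is positive semidefinite on $T$, and it becomes weaker as ϵ grows. Once (1) is solved, $\epsilon_2$ can therefore be found by bisection, with one matrix factorization per step. In the demonstration problem with $p=10$, we have $\epsilon_1\asymp\Delta^{1.8}$ and $\epsilon_2\asymp\Delta^{1.2}$.

**Theorem 3.6** *We always have $\Delta\lesssim\epsilon_2^{3/4}$. Under LICQ we also have $\epsilon_2\lesssim\Delta$. Thus $\epsilon_2^{3/4}$ has exponent $3/4$ on the LICQ class.*

**Proof:** For the first claim we may assume $\epsilon_2(x)<1$. Let $\epsilon_2(x)<\epsilon\le1$, let γ attain $t=\sigma_2(x)$, and put $d=\gamma'(0)$. By (2), we have $d\in T$ and $\nabla L^Td\le-t+\epsilon$. Also

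$$d^T\nabla^2L\,d=(L\circ\gamma)''(0)-\nabla L^T\gamma''(0)\le t+\epsilon+\sqrt\epsilon.$$

If $t\ge2\epsilon$, then (4) gives $t^2/4\le\epsilon t+(m+3)\epsilon^{3/2}$. In every case $t\le C\epsilon^{3/4}$, and Theorem 3.2 applies.

Now assume LICQ, and let $E>\Delta(x)$ be small. By Theorem 3.4,

$$\|\nabla L\|\lesssim\sqrt E,\qquad\sum_iu_i|g_i(x)|\lesssim E.$$

It follows that $u_i\lesssim E$ for $i\notin A$, and LICQ then shows that $u$ is bounded. Define a norm on $T$ by

$$N(d)^2=\frac{\|d\|^2}{\sqrt E}+\sum_{i:\,g_i(x)<0}\frac{(\nabla g_i^Td)^2}{g_i(x)^2},$$

and let $N(d)\le1$. The functions $g_i$, $i\in A$, are part of an analytic coordinate system near $\bar x$. Let γ be the straight line in these coordinates with $\gamma(0)=x$ and $\gamma'(0)=d$. Then $g_i(\gamma(s))=g_i(x)+s\nabla g_i^Td$ for $i\in A$. Hence $\gamma(s)$ is feasible for $|s|\le1$, and $\|\gamma^{(j)}(s)\|\lesssim\|d\|^j$ for $j=1,\dots,4$.

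Put $\psi(s)=L(\gamma(s),u)-L(x,u)$. Feasibility and the bounds on $u$ give $\psi\ge-CE$ on $[-1,1]$. We also have $|\psi^{(4)}|\lesssim\|d\|^4\le E$ and $|\nabla L^T\gamma''(0)|\lesssim E$. Therefore, for some $b$,

$$s\,\nabla L^Td+\tfrac12s^2\,d^T\nabla^2L\,d+bs^3\ge-C'E\qquad(|s|\le1).$$

Add eight times this inequality at $s$ to the inequality at $-2s$, and take $s=\pm1/2$. After renaming $d/2$ as $d$, we obtain a constant $C_1\ge1$ such that

$$|\nabla L^Td|\le C_1E+d^T\nabla^2L\,d\qquad\text{whenever }N(d)\le1/2.\tag{5}$$

Let $Q(d)=d^T\nabla^2L\,d+8C_1E\,N(d)^2$. Using (5) on the sphere $N(d)=1/2$ and homogeneity, we get $Q(d)\ge4C_1E\,N(d)^2$ on $T$. If $Q(d)=C_1E$, then $N(d)\le1/2$, and (5) gives $|\nabla L^Td|\le2C_1E$. By homogeneity,

$$(\nabla L^Td)^2\le4C_1E\,Q(d)\qquad\text{for all }d\in T.$$

This implies (4) for every $\epsilon\ge64C_1^2E$. Since $\epsilon_1\lesssim\Delta$, letting $E\downarrow\Delta(x)$ completes the proof. □

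## 4 Limits of Termination Measures

### 4.1 Derivatives at the Iterate

Since constants may depend on the problem, a measure has to be defeated infinitely often by one fixed problem. We achieve this by choosing the problem at random. Below, $d_{TV}$ denotes the total variation distance between the laws of two random variables.

**Lemma 4.1** *Consider two random problems. Suppose that each belongs to a class $\mathcal C$ with probability at least $9/10$, and in that event comes with feasible points converging to its minimizer. Suppose that the gaps $\Delta_\ell,\Delta'_\ell$ at these points are positive and not random. Let $\mu_\ell,\mu'_\ell$ be the values of μ there.*

*(i) If μ has exponent α on $\mathcal C$ and $d_{TV}(\mu_\ell,\mu'_\ell)\le1/2$ for all large ℓ, then $\Delta_\ell=O((\Delta'_\ell)^\alpha)$.*

*(ii) If $d_{TV}(\mu_\ell,\mu_{\ell'})\le1/2$ for all large $\ell,\ell'$, then μ is not both reliable and vanishing on $\mathcal C$.*

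**Proof:** The events $\{\mu_\ell\ge\Delta_\ell/j\text{ for all }\ell\ge j\}$ increase with $j$. If μ is reliable, their union has probability at least $9/10$. So there is $j$ such that $\Pr(\mu_\ell\ge\Delta_\ell/j)>3/4$ for all $\ell\ge j$.

In case (i) we may similarly assume that $\Pr(\mu'_\ell\le j(\Delta'_\ell)^\alpha)>3/4$ for $\ell\ge j$. The bound on $d_{TV}$ then forces $\Delta_\ell/j\le j(\Delta'_\ell)^\alpha$ for large ℓ.

In case (ii), fix a large ℓ. If μ is vanishing, then $\Pr(\mu_{\ell'}<\Delta_\ell/j)>3/4$ for large $\ell'$. This contradicts the bound on $d_{TV}$. □

**Proof of the negative assertions of Theorem 2.3:** *Part (a).* Put $P=(k+1)/q>1$. Let $M$ and $w$ be even integers with $k<w\le M/(P-1)$. For $\lambda=(c,\lambda_0,\dots,\lambda_k)\in\mathbb R^{k+2}$ define

$$\varphi(y)=\sum_{j=0}^k\lambda_jy^j,\qquad e=h+\varphi(y)-y^w.$$

Consider the following problem in the variables $(y,h,z)$:

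$$\begin{array}{rl}\text{Minimize}&c+y^M\big(h+\varphi(y)\big)+z,\\ \text{subject to}&e^{k+1}-z^q\le0,\quad-e^{k+1}-z^q\le0,\quad-z\le0.\end{array}\tag{6}$$

At $\bar x=(0,-\lambda_0,0)$ the gap function is $\Delta=y^{M+w}+y^Me+z$. For $|y|\le1$, Young's inequality and the bound on $w$ give

$$y^M|e|\le\tfrac1P|e|^P+\big(1-\tfrac1P\big)y^{M+w}.\tag{7}$$

Feasible points satisfy $z\ge|e|^P$, so $\bar x$ is a strict local minimizer. At any point with $v\le1$ we have $z\ge-v$ and $|e|^{k+1}\le|z|^q+v$. Hence

$$|e|^P\le z+3v^{1/q}.\tag{8}$$

By (7) and (8), $\bar x$ is $q$-calm. If $q=1$, all three constraint gradients at $\bar x$ equal $(0,0,-1)$, so MFCQ holds.

Let $x_\ell$ be the feasible point with $y=\tau:=1/\ell$, $e=0$ and $z=0$. Its gap is $\tau^{M+w}$. All derivatives of $e^{k+1}$ of order at most $k$ vanish there.

Let $w'\ge w$ be a second admissible value. Put $\eta=\tau^{w'}-\tau^w$, and let $R_\tau$ be the Taylor polynomial of degree $k$ of $y\mapsto\eta(\tau/y)^M$ at $y=\tau$. Compare (6) with the problem in which $(w,\varphi,c)$ is replaced by

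$$(w',\ \varphi+R_\tau,\ c-\eta\tau^M).$$

Since $R_\tau(\tau)=\eta$, the point $x_\ell$ is the same in both problems. The objectives differ by

$$y^MR_\tau(y)-\eta\tau^M=O(|y-\tau|^{k+1}).$$

Thus all the data of the two problems agree to order $k$ at $x_\ell$.

We have $R_\tau(y)=\eta R(y/\tau)$ for a fixed polynomial $R$ of degree $k$. The change of λ is therefore $O(\tau^{w-k})$, which tends to zero, and it does not depend on λ. Now draw λ uniformly from $[0,1]^{k+2}$, and consider the two random problems given by $w$ and $w'$. A shift tending to zero changes the uniform law by $o(1)$ in total variation. Hence $d_{TV}(\mu_\ell,\mu'_\ell)\to0$, and Lemma 4.1(i) gives

$$\alpha\le\frac{M+w}{M+w'}.$$

Keep $w$ fixed, let $w'$ be the largest admissible value, and let $M\to\infty$. The right side tends to $1-1/P$.

*Part (c).* Let $P$ be the least even integer greater than $k$. Use the unconstrained objective $c+y^M(h+\varphi(y))+e^P$ in the variables $(y,h)$. By (7) it has a strict local minimizer at $(0,-\lambda_0)$. The derivatives of $e^P$ of order at most $k$ vanish where $e=0$, so the same comparison gives $\alpha\le1-1/P$.

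*Part (b).* Now $P=(k+1)/q\le1$. For $\lambda=(a,b,c)$ put $e=h-b-(y-a)^2$, and minimize $c+h+2z$ under the constraints of (6). At $\bar x=(a,b,0)$ we have $\Delta=(y-a)^2+e+2z$. Since $|e|\le|e|^P$ near $\bar x$, inequality (8) shows that $\bar x$ is a strict and $q$-calm local minimizer.

The feasible point $x_\ell=(a+\tau,b+\tau^2,0)$ has gap $\tau^2$. Let $\tau'=1/\ell'$ and shift λ by $(\tau-\tau',\tau^2-\tau'^2,0)$. The point $x_{\ell'}$ of the shifted problem equals $x_\ell$, and the data agree to order $k$ there. With λ uniform on $[0,1]^3$, Lemma 4.1(ii) applies. □

**Remark 2** If the gap is replaced by the distance to $\bar x$, no positive exponent is possible for any $k$, even without constraints. To see this, take

$$f=(h-b)^2+\big(h-b-(y-a)^w\big)^{2k}.$$

At $(a+\tau,b+\tau^w)$ the distance is of order τ. The data there agree to order $k$ with those of the problem with $w$ replaced by $1$ and $a$ by $a+\tau-\tau^w$, in which the distance is of order $\tau^w$. The proof of Lemma 4.1(i) gives $\alpha\le1/w$ for every $w$.

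### 4.2 Evaluations at Other Points

An *$(N,k)$-test* receives the derivatives of orders $0,\dots,k$ of the data at $x$. It then requests them at $N$ further points within unit distance of $x$, chosen adaptively, and returns a number $\mu\ge0$. All its choices are Borel functions of what it has seen. The terms of Definition 2.2 apply to such tests unchanged.

**Theorem 4.2** *For all $N,k\ge1$ there is $K$ such that no $(N,k)$-test has an exponent greater than $1-1/(K+1)$ on the 1-calm polynomial problems. Moreover, no $(N,k)$-test is both reliable and vanishing on all polynomial problems.*

**Proof:** Put

$$J=(2kN)^N,\qquad D=2k(N+1),\qquad K=(J+1)(D+1).$$

Use the families of Section 4.1 with $K$ in place of $k$: that of part (a) with $q=1$ for the first claim, and that of part (b) with $q=K+1$ for the second. Each comparison made there involves data $F_i$ and $F_i'$, $i=0,\dots,3$, that agree to order $K$ at a point $x_\ell$. For fixed $M,w,w'$, their degrees and coefficients, and the points $x_\ell$, are bounded uniformly in λ and the indices $\ell,\ell'$. We place these problems on a random surface that the test cannot locate accurately.

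*Step 1: The new problems.* Add a variable ζ and write $X=(x,\zeta)$. Let $\Gamma,R_0,\dots,R_3$ be polynomials in $X$ of degree at most $D$ with independent standard Gaussian coefficients. Let β be uniform on $[0,1]$. For constants $\kappa,\Lambda>0$ to be chosen, put

$$G=\zeta-\beta+\kappa\Gamma.$$

Replace each $F_i$ by $F_i+\Lambda GR_i$, and add the constraints $\pm G\le0$. Do the same with $F'_i$.

Let $\mathcal A$ be the event that the coefficient vector of $\kappa\Gamma$ has norm at most $\sqrt\kappa$. Its probability tends to one as $\kappa\to0$. For small κ, on $\mathcal A$, the set $G=0$ is an analytic graph over $x$ in the bounded region concerned. The minimizer and the points $x_\ell$ lift to this graph, and the gaps are unchanged. Calmness is preserved, because the data change by $O(|G|)$ and $|G|$ is at most the new violation.

Let $X_0=(x_\ell,\zeta_0)$ be the lifted point, so that $\beta=\zeta_0+\kappa\Gamma(X_0)$. On $\mathcal A$, the map $\zeta_0\mapsto\beta$ is $C^1$-close to the identity. We may therefore compute as if $\zeta_0$ were uniform on $[0,1]$ and independent of the other parameters, with

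$$G=\zeta-\zeta_0+\kappa\big(\Gamma-\Gamma(X_0)\big).$$

The resulting error in total variation tends to zero with κ, uniformly in ℓ. Fix κ so that this error and $\Pr(\mathcal A^c)$ are below $1/100$.

*Step 2: The test stays away from the surface.* Write $s(X)=\|X-X_0\|$. We claim that there is $c>0$, independent of ℓ and Λ, such that every requested point satisfies

$$|G(X)|\ge c\,s(X)^J,\tag{9}$$

except on $\mathcal A^c$ and on a further event of probability $1/100$.

We argue by induction, starting with the exponent $1$ at $X_0$. Suppose that the earlier points $X_i$ satisfy (9) with a constant $c'\le1$ and an exponent $J'\ge1$. Let $X\ne X_0$ be the next point, and put $\theta=\tfrac14c'(s(X)/2)^{J'}$.

If some $X_i$ is within θ of $X$, then $s(X_i)\ge s(X)/2$. Since $G$ is 2-Lipschitz on $\mathcal A$, we get $|G(X)|\ge2\theta$.

Otherwise consider $\Pi(Y)=\prod_i\|Y-X_i\|^{2k}$, with the product taken over the at most $N$ earlier points. It has degree at most $D$ and bounded coefficients. Its derivatives of order at most $k$ vanish at each $X_i$, and $\Pi(X)\ge\theta^{2kN}$. Condition on $\lambda,\zeta_0,R_0,\dots,R_3$ and on the answers so far. These answers impose only adaptively chosen linear conditions on Γ, and adding multiples of Π preserves them. Hence $G(X)$ is conditionally Gaussian, with standard deviation at least a constant times $\theta^{2kN}$. It follows that $|G(X)|\ge c''\theta^{2kN}$, except with probability $1/(100N)$.

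Each step multiplies the exponent by at most $2kN$. This proves the claim.

*Step 3: The difference of the data can be absorbed.* Assume $\mathcal A$ and (9), and put $\Xi=F_i'-F_i$. Choose a smooth function ω with bounded derivatives such that $\omega(t)=1/t$ for $|t|\ge1/2$. Define

$$W=\frac{\Xi}{c\,s^J}\ \omega\Big(\frac{G}{c\,s^J}\Big),\qquad W(X_0)=0.$$

For $s\le1$, the derivatives of $W$ of order $j\le D$ are $O(s^{K+1-(J+1)(j+1)})$. Thus $W$ has bounded $C^D$ norm, and these derivatives vanish at $X_0$. By (9), $GW=\Xi$ near every requested point other than $X_0$.

We now use Kergin interpolation [13]. Given $r$ nodes in a ball, with repetitions allowed, it produces a polynomial of degree less than $r$ that matches $W$ to order $k$ at each node repeated $k+1$ times. Its coefficients are at most $C\|W\|_{C^{r-1}}$, with $C$ independent of the nodes. Take $r=(N+1)(k+1)\le D$. We obtain a polynomial $S_i$ with bounded coefficients such that $GS_i$ and Ξ agree to order $k$ at $X_0$ and at all requested points.

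*Step 4: Comparison.* Condition on λ, $\zeta_0$ and $\Gamma\in\mathcal A$, and halt the test before any request that violates (9). The answers are affine functions of the Gaussian vector $R=(R_0,\dots,R_3)$, with the same linear part for both problems. Along any sequence of requests, Step 3 shows that passing from $F$ to $F'$ has the same effect as shifting $R$ by $S/\Lambda$.

Orthonormalize the linear functionals as they are requested. A dependent functional gives the same function of the earlier answers in both problems. Each new functional gives a Gaussian observation of variance one. The squared differences of the means sum to at most $\|S\|^2/\Lambda^2\le C/\Lambda^2$. By the chain rule for relative entropy and Pinsker's inequality, the laws of the two halted records are at distance $O(1/\Lambda)$.

Fix Λ large. Add the errors from Steps 1 and 2 for both problems, and the $o(1)$ error from the shift of λ. For large indices, the two outputs are at distance less than $1/2$. Lemma 4.1 now gives both claims as in Section 4.1. □

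## 5 Modified ϵ-KKT Points and Random Iterates

The limits of Section 4 concern tests that use boundedly many evaluations and must succeed at every nearby iterate. We now relax each of these requirements in turn.

### 5.1 Modified ϵ-KKT Points

Dutta et al. also allow subgradients to be taken at a point $\hat x$ near the iterate. They show that an ϵ-minimum of a convex problem satisfying Slater's condition is a modified ϵ-KKT point [8, Theorem 3.5]. If the gap is strictly below ϵ, neither hypothesis is needed. Here $\partial^o$ denotes the Clarke subdifferential [3].

**Theorem 5.1** *Let $f$ and the $g_i$ be locally Lipschitz, let $x$ be feasible, and let $\epsilon>0$ satisfy*

$$f(x)<\epsilon+\min\{f(y):y\text{ feasible},\ \|y-x\|\le\sqrt\epsilon\}.$$

*Then there are $\hat x$, $u\ge0$, $\xi\in\partial^of(\hat x)$ and $\psi_i\in\partial^og_i(\hat x)$ such that*

$$\|\hat x-x\|\le\sqrt\epsilon,\quad\Big\|\xi+\sum_iu_i\psi_i\Big\|\le\sqrt\epsilon,\quad\sum_iu_i|g_i(x)|\le\epsilon,\quad\sum_iu_i|g_i(\hat x)|\le\epsilon.\tag{10}$$

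The first three conditions in (10) define a modified ϵ-KKT point.

**Proof:** Choose $\epsilon'\in(0,\epsilon)$ larger than the difference between $f(x)$ and the displayed minimum. Put $r_i(y,t)=\max\{0,\,g_i(y)-(1-t)g_i(x)\}$. Let $(y_\rho,t_\rho)$ minimize

$$f(y)+\sqrt\epsilon\,\|y-x\|+\epsilon't+\rho\sum_ir_i(y,t)^2$$

over $\|y-x\|\le\sqrt\epsilon$ and $0\le t\le1$. The minimum is at most $f(x)$, which is the value at $(x,0)$.

Let $\rho\to\infty$ along a sequence on which $(y_\rho,t_\rho)\to(y,t)$. Then all $r_i(y,t)$ are zero, so $y$ is feasible. Comparison with $(y,t)$ shows that the penalty term tends to zero. Further,

$$\sqrt\epsilon\,\|y-x\|+\epsilon't\le f(x)-f(y)<\epsilon'.$$

Hence $\|y_\rho-x\|<\sqrt\epsilon$ and $t_\rho<1$ for large ρ.

Put $\hat x=y_\rho$ and $u_i=2\rho\,r_i(y_\rho,t_\rho)$. Minimality in $y$, with Clarke's sum and chain rules, gives the second condition. The right derivative in $t$ equals $\epsilon'+\sum_iu_ig_i(x)$ and is non-negative, which gives the third. Finally, $\sum_iu_i|g_i(\hat x)|\le\epsilon'+2\rho\sum_ir_i^2\le\epsilon$ for large ρ. □

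Let $\hat\epsilon(x)$ be the infimum of all ϵ for which (10) can be satisfied. Near any local minimizer of a locally Lipschitz problem, Theorem 5.1 gives $\hat\epsilon\le\Delta$. So the tail of every feasible sequence converging to $\bar x$ consists of modified $\epsilon_\ell$-KKT points with $\epsilon_\ell\to0$. This answers the question on approximating sequences for local minima that was partly treated in [8, Theorem 3.8].

For analytic data, Theorem 3.2 and (3) at $\hat x$ give $|\Delta(\hat x)|\le C\sqrt\epsilon$ whenever (10) holds with ϵ small. Since $|f(x)-f(\hat x)|\le C\sqrt\epsilon$, we obtain

$$\hat\epsilon\le\Delta\lesssim\sqrt{\hat\epsilon}$$

with no constraint qualification. By Theorem 4.2, no $(N,k)$-test can approximate $\hat\epsilon$ within constant factors on all polynomial problems.

### 5.2 Random Iterates

As an idealized model of a population member, take a point uniformly distributed on

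$$\Omega_t=\{x\in B:\ x\text{ feasible},\ \Delta(x)\le t\},$$

where $B$ is a small closed ball around $\bar x$. Define, almost everywhere,

$$\nu(x)=\|\nabla f(x)\|\,\min\Big\{\frac{\|\nabla f(x)\|}{\|\nabla^2f(x)\|},\ |g_1(x)|,\dots,|g_m(x)|\Big\}.$$

**Theorem 5.2** *Let $\bar x$ be a strict local minimizer of an analytic problem, and let MFCQ hold. For every $\delta>0$ there is $C$ such that, for all small $t$, a uniform point of $\Omega_t$ satisfies $\Delta/C\le\nu\le C\Delta$ with probability at least $1-\delta$. If $\nabla f(\bar x)\ne0$, the same holds with $\epsilon_1$ in place of ν.*

**Proof:** The sets $\Omega_t$ shrink to $\bar x$, and by MFCQ they have positive volume. The volume of a bounded subanalytic family is a polynomial in subanalytic functions of the parameter and their logarithms [5]. Hence $\operatorname{vol}\Omega_t\sim c\,t^a|\log t|^b$ with $a>0$ and $b\ge0$. It follows that, for some $\eta>0$ and all small $t$, we have $\eta\le\Delta/t\le1-\eta$ with probability at least $1-\delta/2$.

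Let $p\ge1$ be the order of vanishing of Δ at $\bar x$. The MFCQ directions $d$ with $\partial_d^pf(\bar x)\ne0$ form a non-empty open cone. Fix finitely many unit vectors in this cone that span $\mathbb R^n$ and whose products $dd^T$ span the symmetric matrices.

For each of them, let $I_d$ be the component of $\Omega_t\cap(x+\mathbb Rd)$ containing $x$, and let $\ell_d$ be its length. By Fubini's theorem, $\ell_d>0$ almost surely and $x$ is conditionally uniform on $I_d$. Parametrize $I_d$ by $[0,1]$ in the direction $d$, and write $\phi=\Delta/t$ on it. The constraints in $A$ strictly decrease along $d$, so $\phi(1)=1$. At the other end, either $\phi(0)=1$ or some constraint is active.

Since $0\le\phi\le1$ and $|\phi^{(p)}|\asymp\ell_d^p/t$ throughout, a $p$-th finite difference shows that $\ell_d^p/t$ is bounded. Thus $|\phi^{(p+1)}|\lesssim\ell_d\to0$. So ϕ is uniformly $o(1)$-close in $C^2$ to a bounded set of polynomials of degree at most $p$. In particular, $\phi'$ and $\phi''$ are bounded.

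Restrict attention to segments with $\min\phi\le1-\eta$. Every limit polynomial is then non-constant. For segments with $\phi(0)=1$ it is not affine either. By compactness there is $\kappa>0$ such that, for small $t$ and outside an arbitrarily small prescribed fraction of each segment:

1. the parameter is at least κ;
2. $|\phi'|\ge\kappa$;
3. $|\phi''|\ge\kappa$ if $\phi(0)=1$.

With probability at least $1-\delta$, these properties hold at $x$ for all the chosen directions, and $\Delta\asymp t$. Put $\ell=\min_d\ell_d$. Then

$$\|\nabla f\|\asymp t/\ell,\qquad\|\nabla^2f\|\lesssim t/\ell^2,\qquad|g_i|\gtrsim\ell\quad\text{for all }i,$$

so $\nu\gtrsim t$. For a direction attaining ℓ, either $\phi(0)=1$ and $\|\nabla^2f\|\gtrsim t/\ell^2$, or $|g_i|\lesssim\ell$ for some $i$. In both cases $\nu\lesssim t$.

Finally let $\nabla f(\bar x)\ne0$. Theorem 3.4 gives $\epsilon_1\lesssim\Delta$. The optimal $u$ in (1) must then satisfy $\sum_iu_i\gtrsim1$. Hence $\epsilon_1\gtrsim\min_i|g_i|\gtrsim\nu$. □

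The last assertion offers one explanation for the good behavior of the KKT-proximity measure on evolutionary iterates reported in [8].

## 6 Comparison with Earlier Work

Sequential optimality conditions [1] and the continuous proximity measures of Eichfelder and Warnow [9] describe what happens in the limit. Error bounds at KKT points are known under second-order sufficiency [12]. For analytic data they hold with an unknown, problem-dependent exponent, as exploited in [10]. Walwil and Fercoq [17] bound the gap of convex problems under additional regularity assumptions. Drusvyatskiy, Ioffe and Lewis [7] relate model-based stopping rules to stationarity at nearby points. Cartis, Gould and Toint [2] use feasible arcs to define higher-order criticality and bound the cost of attaining it. We know of no earlier determination of the best problem-independent exponent, nor of a limit that applies to all measures of a given order.

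Several ingredients are classical:

- Without constraints, Theorem 3.4 is the familiar estimate $\|\nabla f\|^2\lesssim\Delta\lesssim\|\nabla f\|$. Curve selection is the standard route to its right half, and Theorem 3.2 extends that argument.
- Non-negativity controls odd derivatives by even ones, as in the work of Fefferman and Phong [11]. Nesterov [14] obtains a similar gain of one order from convexity.
- Indistinguishable data, and the use of a measure on the inputs to obtain asymptotic lower bounds, come from information-based complexity [16].
- The auxiliary variable in Theorem 5.1 follows the multidirectional mean value inequality of Clarke and Ledyaev [4].
- The ratio $\|\nabla f\|^2/\|\nabla^2f\|$ in Theorem 5.2 is suggested by geometric formulas for temperature [15].

## 7 Conclusions

For analytic problems, we have determined the accuracy with which finitely many derivatives at an iterate can estimate its optimality gap. On the $q$-calm class, exactly $q$ derivatives are needed for a reliable and vanishing measure, and $k\ge q$ derivatives give the exponent $1-q/(k+1)$. The KKT-proximity measure is optimal at first order on the 1-calm class. Under LICQ, the measure $\epsilon_2$ is optimal at second order, and third derivatives cannot improve its exponent.

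These results are local and asymptotic. They concern the minimizer being approached, and they do not supply its constants or neighborhood. The best exponents for convex problems, the best dependence on $N$ in Theorem 4.2, and efficiently computable optimal measures beyond the two given here remain open.
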